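\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From a High-Dimensional Warm-Start to the Minimizer:\\ Convergence of SDR+GD for Noisy Unit-Disk\\ Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the SDR+GD method for sensor network localization, which solves a semi-definite relaxation (SDR) and refines its projection by gradient descent (GD).
We consider $n$ uniformly random sensors, without anchors, in a smooth bounded connected region of $\R^d$, $d\ge2$.
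The radio range $r$ is small, $nr^d\ge C\log n$, and the squared distances carry arbitrary errors with a known bound $\sigma r^2$.
The unregularized SDR can collapse as soon as $\sigma\gg r^2$.
On convex regions, we prove that the standard variance regularization has mean error $O(\sigma)$, uniformly in $n$ and $r$.
With interval constraints added, GD then converges linearly to the global minimizer of the non-convex loss whenever $\sigma\le r^{2(d+1)/(d+3)+\varepsilon}$.
On every smooth region, convex or not, a restarted SDR consisting of polynomially many semi-definite programs tolerates $\sigma\le r^{\varepsilon}$ for any fixed $\varepsilon>0$.
From its output, GD reaches the same configuration as from the true positions.
This configuration has error $O(\sigma)$, and it is the global minimizer when $\sigma\le r^{d/(d+1)+\varepsilon}$.
\end{abstract}

\section{Introduction}

Sensor network localization (SNL) asks for the positions of $n$ sensors, given noisy distances between the pairs that lie within a radio range $r$.
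A standard approach, due to Biswas, Liang, Toh, Ye and Wang \cite{BLTYW}, has two stages.
The first solves a semi-definite relaxation (SDR) with a regularization that pushes the sensors apart.
The second projects the high-dimensional solution to $\R^d$ and runs gradient descent (GD) on a least-squares loss.

Lei, Zhang and Ye \cite{LZY} call this the SDR+GD method.
They proved that the loss of a random unit-disk network is non-convex with high probability, and they suggested a geometric reason why the method nevertheless succeeds.
They asked for a completely rigorous explanation, and they pointed out two gaps: why the regularized SDR withstands noise, and when GD reaches the global minimizer.

Both questions are hard because the network is about $1/r$ hops wide.
Suppose that each squared distance may be wrong by $\sigma r^2$.
In a higher dimension the network can then bend by an angle $\sqrt\sigma$ at every hop, so it can roll up once $\sigma\gg r^2$.
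Moreover, a small loss does not imply a good configuration, because folding the network in half distorts only a fraction $O(r)$ of the edges.
The decrease of the loss is therefore not enough to follow GD, and we have to control every edge at every iteration.

In this paper we do so for anchor-free random unit-disk networks, down to logarithmic degree and for noise far above $r^2$.

\medskip
\noindent\textbf{Related works}

The SDR was introduced by Biswas and Ye \cite{BY}, and So and Ye \cite{SY} characterized its exactness without noise.
The closest noisy result is that of Javanmard and Montanari \cite{JM}.
For a trace-minimizing relaxation in the cube, they bound the mean error of the Gram matrix by $C(nr^d)^5\sigma/r^2$.
By bending the network, they show that an error of order $\min\{\sigma/r^2,1\}$ can occur.
Our Proposition \ref{prop:collapse} is a variant of their example.

The regularization of \cite{BLTYW} is the objective of maximum variance unfolding \cite{WS}.
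The usefulness of convex regions for that objective is known from the analysis of exact distances \cite{AP,AJP}.
Shortest-path methods also have guarantees on convex regions \cite{KO,AJP}.
These bounds contain a discretization error which remains when the noise vanishes.
The stability of minimizers of the loss on a fixed lateration graph is studied in \cite{AV}.

For complete graphs and exact data, the loss has a benign landscape after a small increase of the dimension \cite{CMRB,Cr,YZ}.
Li and Sun \cite{LS} study a basin of attraction when edges are sampled independently, and report numerical evidence for unit-disk graphs.
We know of no earlier convergence guarantee for SDR+GD on unit-disk networks with arbitrary errors of level $\sigma\gg r^2$.

Our analysis of GD borrows from elasticity and homogenization.
We use the rigidity theorem of Friesecke, James and M\"uller \cite{FJM1,FJM2}, the compactness method of Avellaneda and Lin \cite{AL}, and the exponential weights of Combes and Thomas \cite{CT}.
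The uniqueness argument in Section \ref{sec:main} follows an idea of John \cite{John}.

\medskip
\noindent\textbf{Our contributions}

In the following, the region is smooth, $\varepsilon>0$ is fixed, $r$ is small, $nr^d\ge C\log n$, and the statements hold with high probability.
\begin{itemize}
\item We explain the regularization.
On a convex region, the regularized SDR of \cite{BLTYW} has mean error $O(\sigma)$ at every noise level, with a constant independent of $n$ and $r$ (Theorem \ref{thm:reg}).
Without regularization, the whole solution can lie in a ball of radius $O(r/\sqrt\sigma)$.

\item We find a large basin of attraction.
If $\sigma$ and the error of every initial edge vector, measured in units of $r$, add up to at most $r^\varepsilon$, then GD converges linearly (Theorem \ref{thm:basin}).

\item Our main theorem, Theorem \ref{thm:main}, joins the two stages.
On a convex region, the regularized SDR with interval constraints, followed by GD, finds the global minimizer for $\sigma\le r^{2(d+1)/(d+3)+\varepsilon}$.
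The exponent $2(d+1)/(d+3)$ is $6/5$ in the plane and is below $2$ in every dimension.

\item We give a restarted SDR, using polynomially many semi-definite programs, which needs no convexity of the region and tolerates $\sigma\le r^\varepsilon$.
From its output, GD has the same limit as from the unknown true positions.
The limit has error $O(\sigma)$, and it is the global minimizer for $\sigma\le r^{d/(d+1)+\varepsilon}$.
\end{itemize}

\noindent\textbf{Outline of the paper}

Section \ref{sec:pre} defines the model and collects elementary tools.
Section \ref{sec:sdr} studies the warm-start, and Section \ref{sec:gd} studies GD.
Section \ref{sec:main} states and proves the main theorem.
Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $B(p,R)$ for a closed ball.

The \textit{region} $U\subset\R^d$, $d\ge2$, is bounded, connected and open, with smooth boundary and volume $1$.
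Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $U$.
We always assume that $r$ is smaller than such a constant.
We use two standard properties of smooth regions.
\begin{itemize}
\item[(U1)] There is $R_0>0$ such that, for $p\in\overline U$ and $R\le R_0$, the set $U\cap B(p,R)$ is star-shaped with respect to a ball of radius $cR$.
Hence, after scaling, these sets have uniform Poincar\'e and $H^1$-extension constants.
\item[(U2)] Any $z,z'\in\overline U$ are joined in $\overline U$ by a path of length at most $C|z-z'|$.
The segment $[z,z']$ stays within distance $C|z-z'|^2$ of $\overline U$.
\end{itemize}

The \textit{sensors} $s_1,\dots,s_n$, $n\ge2$, are independent and uniform in $U$.
Put $\rho_{ij}=|s_i-s_j|$ and $N=nr^d$.
The edge set $E$ consists of the pairs with $\rho_{ij}\le r$.
The measurements $d_{ij}$ have \textit{noise level} $\sigma$ if
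\[
|d_{ij}^2-\rho_{ij}^2|\le\sigma r^2\qquad\text{for all }\{i,j\}\in E .
\]
The errors are otherwise arbitrary, and $r$ and $\sigma$ are known.
There are no anchors, so positions are recovered up to a \textit{rigid motion}, which may include a reflection.

The \textit{regularized SDR} is
\begin{equation}\label{eq:sdr}
\min_{x_1,\dots,x_n\in\R^n}\ \sum_{\{i,j\}\in E}\bigl||x_i-x_j|^2-d_{ij}^2\bigr|-\lambda r^{d+2}\sum_{i,j=1}^n|x_i-x_j|^2 .
\end{equation}
It is a semi-definite program in the Gram matrix of the centered $x_i$.
It remains one if we add the \textit{interval constraints}
\begin{equation}\label{eq:int}
\bigl||x_i-x_j|^2-d_{ij}^2\bigr|\le\sigma r^2\qquad\text{for all }\{i,j\}\in E.
\end{equation}

The \textit{warm-start} $x^0\in(\R^d)^n$ of a high-dimensional configuration $x$ is obtained by centering $x$ and projecting it onto its $d$ leading principal directions.

\textit{GD} is the iteration in $(\R^d)^n$
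\begin{equation}\label{eq:gd}
x_i^{t+1}=x_i^t-\frac{\eta_0}{2Nr^2}\sum_{j:\{i,j\}\in E}\bigl(|x_i^t-x_j^t|^2-d_{ij}^2\bigr)(x_i^t-x_j^t).
\end{equation}
It commutes with rigid motions.
The parameters $\lambda,\eta_0>0$ are sufficiently small constants depending only on $U$.

\subsection{Normalizations}

Orient every edge.
For a field $u=(u_i)$ on the sensors and an edge $e=(i,j)$, let
\[
Du_e=\frac{u_i-u_j}{r},\qquad \tau_e=Ds_e,\qquad m_e=\frac{d_{ij}^2}{r^2},\qquad \xi_e=m_e-|\tau_e|^2 .
\]
Give each sensor mass $1/n$ and each edge mass $1/(nN)$.
The inner products $\ip\cdot\cdot$, the $L^2$ norms $\|\cdot\|$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and the adjoint $D^*$ refer to these measures.
Thus $\|x-s\|$ is the root mean square error, and $\|\xi\|_\infty\le\sigma$.
The \textit{loss function} and its gradient are
\[
f(x)=\tfrac18\bigl\||Dx|^2-m\bigr\|^2,\qquad \nabla f(x)=\tfrac12D^*\bigl((|Dx|^2-m)Dx\bigr).
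\]
Up to a factor, $f$ is the loss of \cite{LZY} with both degrees equal to $2$.
The iteration \eqref{eq:gd} is $x^{t+1}=x^t-\eta\nabla f(x^t)$ with $\eta=\eta_0r^2$.

We also use the local averages
\[
[u]_{p,R}^2=\frac1{nR^d}\sum_{s_i\in B(p,R)}|u_i|^2,\qquad
[F]_{p,R}^2=\frac1{nNR^d}\sum_{e\subset B(p,R)}|F_e|^2,
\]
where $e\subset B$ means that the true positions of both endpoints lie in $B$.
For a configuration $x$ in any dimension, put $\Delta_{ij}=|x_i-x_j|^2-\rho_{ij}^2$.

Finally, if $\sum_i a_i=\sum_j b_j=0$, then
\begin{equation}\label{eq:polar}
\Bigl(\sum_ia_ix_i\Bigr)\cdot\Bigl(\sum_jb_jx_j\Bigr)=-\frac12\sum_{i,j}a_ib_j|x_i-x_j|^2 .
\end{equation}
We will often apply this identity to two configurations and subtract.

\subsection{Regular Networks}

The network is \textit{$\delta$-regular} if $U$ has a measurable partition $V_1,\dots,V_n$ such that $V_i\subset B(s_i,\delta r)$ and $|n\operatorname{vol}(V_i)-1|\le\delta$ for all $i$.

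\begin{lem}\label{lem:regular}
For every $\delta\in(0,1)$ there is $C_0=C_0(U,\delta)$ such that, if $N\ge C_0\log n$, the network is $\delta$-regular with probability at least $1-1/n$.
\end{lem}
\begin{proof}
The Voronoi cells in $U$ of a maximal $(\delta r/2)$-separated set have diameter at most $\delta r$ and, by (U1), volume at least $c(\delta r)^d$.
For large $C_0$ there are at most $n$ cells.
By Chernoff's bound and a union bound, with the stated probability every cell contains its expected number of sensors up to a factor $1\pm\delta/2$.
Divide each cell into parts of equal volume, one for each of its sensors.
\end{proof}

\emph{From now on the network is $\delta$-regular, with $\delta$ smaller than a constant depending on $U$.}
By (U2), any two sensors are then joined by a path of at most $C/r$ edges.

Let $p\in\overline U$ and $r/16\le h\le\diam U$, and put $\pi_j=(1,(s_j-p)/h)\in\R^{d+1}$.
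Then
\begin{equation}\label{eq:spread}
cI\preceq\frac1{nh^d}\sum_{s_j\in B(p,h)}\pi_j\pi_j^T\preceq CI .
\end{equation}
The upper bound holds because the corresponding sets $V_j$ lie in $B(p,2h)$.
For the lower bound, these sets cover $U\cap B(p,h/2)$, which contains a ball of radius $ch$, and replacing $s_j$ by a point of $V_j$ changes $\pi_j$ by $O(\delta)$.
In particular all degrees are $O(N)$, so $D$ and $D^*$ have norm $O(1/r)$ on $L^2$ and on $L^\infty$.

The \textit{affine fit} of $x$ on $B(p,h)$ is the least-squares affine approximation of $s_j\mapsto x_j$ over the sensors in that ball.
It has the form $z\mapsto\sum_ja_j(z)x_j$, and \eqref{eq:spread} gives
\begin{equation}\label{eq:fit}
\sum_ja_j(z)=1,\qquad\sum_ja_j(z)s_j=z,\qquad |a_j(z)|+h|\nabla a_j|\lesssim\frac1{nh^d}\quad\text{for }z\in B(p,h).
\end{equation}
We denote its slope by $A(p,h)$.
We also need the smooth version known as moving least squares \cite{LaSa}.

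\begin{lem}\label{lem:interp}
There are smooth functions $\varphi_i$ on $\overline U$, vanishing outside $B(s_i,r/8)$, such that
\[
\sum_i\varphi_i=1,\qquad\sum_i\varphi_i(z)s_i=z,\qquad|\nabla^k\varphi_i|\lesssim N^{-1}r^{-k}\quad(k=0,1,2).
\]
The interpolant $\hat u=\sum_i\varphi_iu_i$ of any field $u$ satisfies
\begin{equation}\label{eq:interp}
|\nabla\hat u(z)|^2\lesssim\frac1{N^2}\sum_{e\subset B(z,r/8)}|Du_e|^2,\qquad
|u_i-\hat u(z)|^2\lesssim\frac{r^2}N\sum_{j:\rho_{ij}\le r/4}|Du_{ij}|^2\quad(z\in V_i).
\end{equation}
Moreover, for $p\in\overline U$ and $r\le R\le R_0/2$, with minima over constant vectors $a$,
\begin{equation}\label{eq:poinc}
\min_a\,[u-a]_{p,R}\lesssim R\,[Du]_{p,2R},\qquad\min_a\|u-a\|\lesssim\|Du\| .
\end{equation}
\end{lem}
\begin{proof}
Fix a smooth $w\ge0$, supported in $B(0,1/8)$ and equal to $1$ on $B(0,1/16)$.
Put $w_i=w((s_i-z)/r)$, $\pi_i=(1,(s_i-z)/r)$ and $M(z)=\sum_iw_i\pi_i\pi_i^T$.
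Let $\varphi_i(z)$ be the first coordinate of $w_iM^{-1}\pi_i$.
Then $\sum_i\varphi_i\pi_i=(1,0)$.
The derivative bounds follow from $M\succeq cNI$ and $|\nabla^kM|\lesssim Nr^{-k}$.

For \eqref{eq:interp}, apply Cauchy--Schwarz to
$\nabla\hat u=\sum_{i,j}\varphi_j(u_i-u_j)\nabla\varphi_i^T$ and to $u_i-\hat u=\sum_j\varphi_j(u_i-u_j)$.
For \eqref{eq:poinc}, integrate \eqref{eq:interp} and apply the Poincar\'e inequality to $\hat u$ on $U\cap B(p,R+\delta r)$ and on $U$.
\end{proof}

\section{Noise Stability of the High-Dimensional Optimization}\label{sec:sdr}

We begin with an example of what goes wrong without regularization.
We then show that the measurements prevent long distances from growing.
The only remaining way to fail is to shrink them, and this is what the regularization penalizes.

\subsection{Collapse without Regularization}

\begin{prop}\label{prop:collapse}
Let $N\ge C$ and $\sigma>0$.
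Almost surely on the event of $\delta$-regularity, there are measurements of noise level $\sigma$ for which every solution of \eqref{eq:sdr} with $\lambda=0$, with or without \eqref{eq:int}, lies in a ball of radius $r\sqrt{d/\sigma}$.
\end{prop}
\begin{proof}
Let $\ell=r/\sqrt\sigma$ and $\Psi(z)=\ell\,(\cos(z_k/\ell),\sin(z_k/\ell))_{k=1}^d\in\R^{2d}$.
Take $d_{ij}=|\Psi(s_i)-\Psi(s_j)|$.
These measurements have noise level $\sigma$, because $0\le t^2-2\ell^2(1-\cos(t/\ell))\le t^4/(12\ell^2)$.
The optimal value is zero, so every solution $x$ realizes all $d_{ij}$.

A nonzero affine function of $\Psi$ is a nonzero analytic function.
Hence, almost surely, any $2d+1$ of the points $\Psi(s_i)$ are affinely independent.
For $z\in U$ the sensors in $B(z,r/2)$ form a clique, so on them $x_i=T_z\Psi(s_i)$ for a unique affine isometric embedding $T_z$.
If $|z-z'|\le r/4$, the two cliques share at least $cN\ge2d+1$ sensors, so $T_z=T_{z'}$.
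As $U$ is connected, $x$ is congruent to $(\Psi(s_i))_i$.
Finally $|\Psi|=\ell\sqrt d$.
\end{proof}

\subsection{Stability with Regularization}

Paths in the graph are not straight, so the triangle inequality along them loses a term even for exact data.
The next lemma avoids this loss by walking along affine combinations of sensors.

\begin{lem}\label{lem:chord}
Let $x$ be a configuration in any dimension.
\begin{itemize}
\item[(i)] Let $r\le h\le\diam U$, and suppose that $|\Delta_{pq}|\le\gamma h^2$ whenever $\rho_{pq}\le h$.
If $\rho_{ij}>h$ and $[s_i,s_j]$ stays within $h/8$ of $\overline U$, then $\Delta_{ij}\le C\gamma\rho_{ij}^2$.
\item[(ii)] If $U$ is convex, then $n^{-2}\sum_{i,j}\max\{\Delta_{ij},0\}\le C\bigl\||Dx|^2-|\tau|^2\bigr\|_1$.
\end{itemize}
\end{lem}
\begin{proof}
Divide $[s_i,s_j]$ into $k=\lceil4\rho_{ij}/h\rceil$ equal parts by points $z_0,\dots,z_k$.
Put $y_0=x_i$ and $y_k=x_j$.
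For $0<l<k$, choose $z_l'\in\overline U$ within $h/8$ of $z_l$, and let $y_l$ be the value at $z_l$ of the affine fit of $x$ on $B(z_l',h/8)$.

By \eqref{eq:fit}, $y_{l+1}-y_l=\sum_pa^l_px_p$, where $\sum_pa^l_p=0$ and $\sum_pa_p^ls_p=z_{l+1}-z_l$.
Only sensors in $B(z_l,h/2)$ occur.
The coefficients are $O(1/(nh^d))$, apart from an additional $\pm1$ on $i$ in the first step and on $j$ in the last.
By Cauchy--Schwarz and \eqref{eq:polar},
\begin{equation}\label{eq:chord}
\Delta_{ij}\le k\sum_{l<k}\bigl(|y_{l+1}-y_l|^2-|z_{l+1}-z_l|^2\bigr)=-\frac k2\sum_{l<k}\sum_{p,q}a_p^la_q^l\Delta_{pq}.
\end{equation}
Since $\sum_p|a_p^l|\lesssim1$, the right side is $O(k^2\gamma h^2)$.
This proves (i).

For (ii), take $h=r$ and $\zeta=|Dx|^2-|\tau|^2$, so that $\Delta_{pq}=r^2\zeta_{pq}$ on edges and $kr^2\lesssim r$.
We average \eqref{eq:chord} over the non-adjacent pairs and bound the total coefficient of a fixed $|\zeta_{pq}|$.

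For a given pair $(i,j)$, the edge $\{p,q\}$ occurs in $O(1)$ steps, and only if $[s_i,s_j]$ meets $B(s_p,r/2)$.
The fraction of such pairs is $O(r^{d-1})$.
To see this, suppose that $[y,y']$ meets $B(s_p,r)$ and $|y-s_p|\ge|y'-s_p|$.
The point of the segment closest to $s_p$ lies in the half containing $y'$, so $y'$ is within $2r$ of the line through $y$ and $s_p$.
Such pairs $(y,y')\in U^2$ have measure $O(r^{d-1})$, and the sets $V_i$ transfer this bound to the sensors.

Each occurrence has coefficient $O(r/N^2)$.
There is an additional $O(r/N)$ when $\{p,q\}$ meets $\{i,j\}$, which happens for a fraction $O(1/n)$ of the pairs.
The total is $O(r^d/N^2+r/(nN))=O(1/(nN))$.
Adjacent pairs contribute their own term $r^2|\zeta_{ij}|/n^2$, which is no larger.
\end{proof}

The next lemma shows that the projection loses only a constant factor.

\begin{lem}\label{lem:proj}
Translate $x$ and $s$ to have mean zero, and let $\gamma=n^{-2}\sum_{i,j}|\Delta_{ij}|$.
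Let $A$ be the slope of the affine fit of $x$ over all sensors.
The principal subspace of $x$ has an orthonormal basis, forming the columns of a matrix $P$, such that $\|P^Tx-s\|_1\lesssim\gamma$.
If $\gamma\le c$, then also $|P-A|\lesssim\gamma$.
\end{lem}
\begin{proof}
Let $K_{ij}=x_i\cdot x_j-s_i\cdot s_j$.
By \eqref{eq:polar}, $n^{-2}\sum_{i,j}|K_{ij}|\le2\gamma$ and $|\|x\|^2-\|s\|^2|\le\gamma$.
The second bound settles the case $\gamma>c$, so assume $\gamma\le c$.

By \eqref{eq:spread}, $\Sigma=n^{-1}\sum_js_js_j^T\succeq cI$.
Since $A=n^{-1}\sum_jx_js_j^T\Sigma^{-1}$,
\[
A^Tx_i=s_i+\Sigma^{-1}\frac1n\sum_jK_{ij}s_j .
\]
Hence $\|A^Tx-s\|_1\lesssim\gamma$ and $A^TA=I+O(\gamma)$.
The residual $x-As$ is uncorrelated with $s$, so the covariance of $x$ is $A\Sigma A^T+W$ with $W\succeq0$.
Comparing traces gives $\operatorname{tr}W\lesssim\gamma$.
The $d$ nonzero eigenvalues of $A\Sigma A^T$ are bounded below.
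By the Davis--Kahan theorem, the principal subspace therefore makes an angle $O(\gamma)$ with the range of $A$.
So we can choose $P$ with $|P-A|\lesssim\gamma$, and the first claim follows.
\end{proof}

\begin{thm}\label{thm:reg}
Let $U$ be convex.
For arbitrary measurements, the warm-start of every solution of \eqref{eq:sdr} satisfies, after a rigid motion,
\[
\frac1n\sum_i|x_i^0-s_i|\lesssim\|\xi\|_1 .
\]
At noise level $\sigma$ the right side is $O(\sigma)$, and the bound also holds if \eqref{eq:int} is imposed.
If \eqref{eq:int} is imposed and $\sigma\le1$, then moreover
\begin{equation}\label{eq:edgewise}
\|D(x^0-s)\|_\infty\lesssim\sqrt\sigma+\bigl(\sigma^{d+3}r^{-2(d+1)}\bigr)^{1/(2d+4)} .
\end{equation}
\end{thm}
\begin{proof}
Let $x$ have objective value at most that of $s$.
Put $\zeta=|Dx|^2-|\tau|^2$ and $\gamma_\pm=n^{-2}\sum_{i,j}\max\{\pm\Delta_{ij},0\}$.
Dividing the objective by $n^2r^{d+2}$, we get
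\[
\|\zeta-\xi\|_1-\lambda(\gamma_+-\gamma_-)\le\|\xi\|_1 .
\]
By Lemma \ref{lem:chord}(ii), $\lambda\gamma_+\le\frac12\|\zeta\|_1$ when $\lambda$ is small.
Therefore $\frac12\|\zeta\|_1+\lambda\gamma_-\le2\|\xi\|_1$, and $\gamma_++\gamma_-\lesssim\|\xi\|_1$.
This shows that the minimum is attained, and Lemma \ref{lem:proj} gives the first bound.
Since $s$ satisfies \eqref{eq:int}, the argument is unchanged by these constraints.

Now impose \eqref{eq:int}, so that $\|\zeta\|_\infty\le2\sigma$.
We may assume $\sigma>0$.
The second derivatives of $\hat x$ are zero-sum combinations of the $x_i$ on a clique, and they vanish for $x=s$.
The same is true of $Dx_e-\nabla\hat x(z_e)\tau_e$, where $z_e$ is the midpoint of $e$.
So \eqref{eq:polar} gives
\[
|\nabla^2\hat x|\lesssim\sqrt\sigma/r,\qquad|Dx_e-\nabla\hat x(z_e)\tau_e|\lesssim\sqrt\sigma .
\]
Both bounds pass to $v=P^Tx-s$.
Also $\int_U|\hat v|\lesssim\|v\|_1\lesssim\sigma$.

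For $z\in U$ and $h\le R_0$, the affine Taylor polynomial of $\hat v$ at $z$ differs from $\hat v$ by $O(h^2\sqrt\sigma/r)$ on $U\cap B(z,h)$.
This set contains a ball of radius $ch$.
The slope of an affine map is at most $C/h$ times its mean norm on that ball, so
\[
|\nabla\hat v(z)|\lesssim\sigma h^{-d-1}+h\sqrt\sigma/r .
\]
The choice $h=(r\sqrt\sigma)^{1/(d+2)}$ gives \eqref{eq:edgewise}.
\end{proof}

\begin{rem}
The first bound uses (U1) only to find a ball of radius $cR$ in $U\cap B(p,R)$.
It therefore holds for every bounded convex region, including the square.
\end{rem}

\subsection{Restarts for General Regions}

An average over pairs can overlook a narrow fold, and in a non-convex region long segments leave $U$.
We address both problems by stretching one pair at a time and working from short to long distances.
This is a semi-definite version of bound smoothing in distance geometry \cite{CH}.

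Fix a small constant $\kappa$ and a large constant $\Lambda$, depending only on $U$, and put
\[
h_0=r,\qquad h_{k+1}=\kappa\sqrt{h_k},\qquad\sigma_k=2\Lambda^k\sigma .
\]
Let $\mathcal F_0$ be the set of configurations in $\R^n$ satisfying \eqref{eq:int}.
As long as $h_k<\kappa^2/4$, the \textit{restarted SDR} performs the following round.
\begin{enumerate}
\item For each pair, compute $\ell_{ij}^2=\max_{x\in\mathcal F_k}|x_i-x_j|^2$.
\item Obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by adding, for every pair with $\ell_{ij}\le2h_{k+1}$, the constraint
\[
|x_i-x_j|^2\ge\ell_{ij}^2-\tfrac13\sigma_{k+1}(\ell_{ij}+r)^2 .
\]
\end{enumerate}
Its output is any point of the last set.
Since $h_k/\kappa^2=(r/\kappa^2)^{2^{-k}}$, there are $O(\log\log(1/r))$ rounds.
Each consists of fewer than $n^2$ semi-definite programs.

\begin{thm}\label{thm:restart}
There is $C_1=C_1(U)$ such that, if $\sqrt\sigma\log^{C_1}(1/r)\le1$, then all the sets $\mathcal F_k$ contain $s$, and the warm-start of every output satisfies, after a rigid motion,
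\[
\|D(x^0-s)\|_\infty\le\sqrt\sigma\log^{C_1}(1/r).
\]
\end{thm}
\begin{proof}
All $\sigma_k$ are at most $\sigma\log^C(1/r)$, so they are small when $C_1$ is large.
We first prove by induction that $s\in\mathcal F_k$ and that every $x\in\mathcal F_k$ satisfies
\begin{equation}\label{eq:taut}
|\Delta_{ij}|\le\sigma_k(\rho_{ij}+r)^2\qquad\text{whenever }\rho_{ij}\le h_k .
\end{equation}
This is clear for $k=0$.

Suppose that $\rho_{ij}\le2h_{k+1}$.
By (U2), $[s_i,s_j]$ stays within $4C\kappa^2h_k\le h_k/8$ of $\overline U$.
Use \eqref{eq:taut} if $\rho_{ij}\le h_k$, and Lemma \ref{lem:chord}(i) with $h=h_k$ and $\gamma=4\sigma_k$ otherwise.
For large $\Lambda$ we obtain
\[
\rho_{ij}^2\le\ell_{ij}^2\le\rho_{ij}^2+\tfrac13\sigma_{k+1}(\rho_{ij}+r)^2 .
\]
Every pair selected in step 2 has $\rho_{ij}\le\ell_{ij}\le2h_{k+1}$, so $s$ satisfies the new constraints.
If $\rho_{ij}\le h_{k+1}$, the display gives $\ell_{ij}+r\le\frac32(\rho_{ij}+r)$, so the pair is selected.
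Its new constraint and the display then give \eqref{eq:taut} for $k+1$.

Let $h_*\ge\kappa^2/4$ and $\sigma_*$ be the last values, and let $x$ be the output.
Consider its affine fit on $B(p,h)$, where $r\le h\le h_*/2$.
Each residual of the fit is a zero-sum combination of the $x_j$ in the ball, with coefficients of bounded absolute sum, and it vanishes for $x=s$.
By \eqref{eq:polar} and \eqref{eq:taut}, all residuals are $O(h\sqrt{\sigma_*})$.
Likewise $A(p,h)^TA(p,h)=I+O(\sigma_*)$.
Fitting the residuals on a smaller ball shows that
\[
|A(p',h')-A(p,h)|\lesssim\sqrt{\sigma_*}\qquad\text{if }B(p',h')\subset B(p,h),\ p'\in\overline U,\ h'\ge h/2 .
\]

Fix $p_0\in U$ and put $A_0=A(p_0,h_*/2)$.
We can pass from $B(s_i,r)$ to $B(p_0,h_*/2)$ by $O(\log(1/r))$ such comparisons, first increasing the radius and then moving the center along a path in $U$.
Together with the residual bound on $B(s_i,r)$, this gives
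\[
\|Dx-A_0\tau\|_\infty\lesssim\theta:=\sqrt{\sigma_*}\log(1/r).
\]
For large $C_1$, the number $\theta$ is small.
Summing along paths of $O(1/r)$ edges shows that $x_i-A_0s_i$ is within $O(\theta)$ of a constant vector.
Hence $|\Delta_{ij}|\lesssim\theta$ for all pairs, and the global slope satisfies $|A-A_0|\lesssim\theta$.
Lemma \ref{lem:proj} gives $|P-A_0|\lesssim\theta$.
Therefore $\|P^TDx-\tau\|_\infty\lesssim\theta$, which proves the theorem for large $C_1$.
\end{proof}

\section{Basin of Attraction of the Low-Dimensional Optimization}\label{sec:gd}

In this section all configurations lie in $\R^d$.
Our goal is the following theorem.

\begin{thm}\label{thm:basin}
For every $\beta\in(0,1)$ there are $\delta,r_0>0$, depending on $U$ and $\beta$, with the following property.
Suppose that the network is $\delta$-regular, $r\le r_0$, and
\[
\theta:=\sigma+\|D(x^0-s)\|_\infty\le r^\beta .
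\]
Then $f(x^t)$ is non-increasing, $x^t$ converges to a critical point $x^\infty$, and for all $t\ge0$,
\[
\|D(x^t-s)\|_\infty\le r^{-\beta/2}\theta,\qquad\|x^t-x^\infty\|\le C\theta e^{-cr^2t}.
\]
\end{thm}

The proof has three parts.
A rigidity inequality first controls the Hessian in mean square.
We then show that, at scales well above $r$, the linearized problem behaves like a homogeneous elastic body.
This turns mean-square bounds into bounds on each edge, at the cost of an arbitrarily small power of $r$.
Finally, we treat the nonlinear terms as a perturbation.

\subsection{Rigidity of the Network}

We use the following theorem of Friesecke, James and M\"uller \cite{FJM1,FJM2}.
For a bounded Lipschitz domain $\Omega\subset\R^d$ and $v\in H^1(\Omega;\R^d)$, there is $Q\in SO(d)$ with
\[
\int_\Omega|\nabla v-Q|^2\le C(\Omega)\int_\Omega\dist^2(\nabla v,SO(d)).
\]
The constant is uniform over domains that are bi-Lipschitz equivalent with uniform constants.
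Distances do not detect orientation, so our discrete version has an extra term for folds.

\begin{lem}\label{lem:rigid}
Let $\|D(x-s)\|_\infty\le c$ and let $x'$ be arbitrary.
Put $\zeta=|Dx'|^2-|Dx|^2$ and $\mathcal E=\|\zeta\|^2$.
There is $Q\in O(d)$ such that
\[
\|Dx'-QDx\|^2\lesssim\mathcal E+(\mathcal E/r)^{d/(d-1)} .
\]
If $\|\zeta\|_\infty\le c$, the second term can be omitted.
\end{lem}
\begin{proof}
By \eqref{eq:interp}, $\nabla\hat x$ is uniformly close to $I$.
By (U2), $\hat x$ is then bi-Lipschitz with constant $2$.
Define
\[
G=\nabla\hat x'\,(\nabla\hat x)^{-1},\qquad\bar\zeta(z)^2=N^{-2}\sum_{e\subset B(z,r)}\zeta_e^2,
\]
so that $\int_U\bar\zeta^2\lesssim\mathcal E$.
Apply \eqref{eq:polar} to $x'$ and $x$, with the first and second derivatives of the $\varphi_i$ as coefficients.
This gives
\[
\dist(G,O(d))\le|G^TG-I|\lesssim\bar\zeta,\qquad|\nabla G|\lesssim r^{-1}(1+\bar\zeta)^{1/2}.
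\]

Let $\chi$ be a fixed Lipschitz function on matrices, equal to $0$ within distance $1/2$ of $SO(d)$ and to $1$ within distance $1/2$ of $O(d)\setminus SO(d)$.
Outside these two neighborhoods we have $\bar\zeta\gtrsim1$.
Hence $\int_U|\nabla(\chi\circ G)|\lesssim\mathcal E/r$.
By the Sobolev--Poincar\'e inequality, one of the sets $\{\chi\circ G=0\}$ and $\{\chi\circ G=1\}$ has volume $O((\mathcal E/r)^{d/(d-1)})$.
If $\|\zeta\|_\infty$ is small, one of them is empty, because $G$ is continuous and $U$ is connected.

Let $\mathcal E'$ be the right side of the claimed inequality, in either case.
After reflecting $x'$ if necessary, we have $\int_U\dist^2(G,SO(d))\lesssim\mathcal E'$.
The rigidity theorem for $\hat x'\circ\hat x^{-1}$ on $\hat x(U)$ gives $Q$ with $\int_U|G-Q|^2\lesssim\mathcal E'$.

It remains to return to the edges.
Let $e=(i,j)$ and let $z\in U$ be within $r/4$ of its midpoint.
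By (U1) and (U2), such points form a set of volume at least $cr^d$.
Every sensor in $B(z,r/8)$ is within $r$ of both $s_i$ and $s_j$.
Therefore \eqref{eq:polar} gives
\[
|G(z)^TDx'_e-Dx_e|\lesssim\zeta_i+\zeta_j,\qquad\text{where }\zeta_i=N^{-1}\sum_{e'\ni i}|\zeta_{e'}| .
\]
If $|\zeta_e|\le1$, then $|Dx_e'|\lesssim1$, and so $|Dx'_e-QDx_e|\lesssim|G(z)-Q|+\zeta_i+\zeta_j$.
Otherwise $|Dx'_e-QDx_e|\lesssim|\zeta_e|$.
Square, average over $z$, and sum over $e$.
\end{proof}

Define the linearized strain $Ju_e=\tau_e\cdot Du_e$ and the operator $H=J^*J$.
Explicitly,
\begin{equation}\label{eq:H}
(Hu)_i=\frac1{Nr^2}\sum_{j:\{i,j\}\in E}\tau_{ij}\tau_{ij}^T(u_i-u_j).
\end{equation}
Let $\mathcal R$ be the space of fields $Ws_i+a$ with $W$ skew-symmetric, and let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$.
By \eqref{eq:spread}, such a field $v$ has $\|Dv\|_\infty\le|W|\lesssim\|v\|$.

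Apply Lemma \ref{lem:rigid} to $x=s$ and $x'=s+tu$, and let $t\to0$.
Then $Q=I+O(t)$, and a limit point $W$ of $(Q-I)/t$ is skew-symmetric with $\|Du-W\tau\|\lesssim\|Ju\|$.
By \eqref{eq:poinc}, there is $v\in\mathcal R$ with $\|u-v\|+\|D(u-v)\|\lesssim\|Ju\|$.
Since $v-(I-\Pi)u=(I-\Pi)(v-u)$, we obtain the Korn inequality
\begin{equation}\label{eq:korn}
\|u\|+\|Du\|\lesssim\|Ju\|+\|(I-\Pi)u\| .
\end{equation}
In particular $\ker H=\mathcal R$, and the other eigenvalues of $H$ lie in $[2c_H,C_Hr^{-2}]$ for constants $c_H,C_H>0$.

\subsection{Edgewise Bounds for the Linearized Iteration}

The point of the next lemma is that $C_*$ does not depend on the ratio $q$ of the two radii.

\begin{lem}\label{lem:step}
There is $C_*=C_*(U)$ such that for every $q\in(0,1/16)$ there is $\delta>0$ with the following property.
If the network is $\delta$-regular, $p\in\overline U$, $r/\delta\le R\le\delta$, and $Hu=D^*F+g$, then
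\[
[Du]_{p,qR}\le C_*[Du]_{p,R}+\delta^{-1}\bigl(\|F\|_\infty+R[g]_{p,R}\bigr).
\]
\end{lem}
\begin{proof}
\emph{Step 1: an energy inequality.}
We claim that for $r\le S\le1$ and every constant vector $a$,
\begin{equation}\label{eq:cacc}
[Du]_{p,S}\lesssim S^{-1}[u-a]_{p,3S}+\|F\|_\infty+S[g]_{p,3S}.
\end{equation}
Let $v=u-a$.
Let $\chi$ be an $S^{-1}$-Lipschitz cutoff, equal to $1$ on $B(p,S)$ and to $0$ outside $B(p,2S)$.
On each edge $e=(i,j)$,
\[
|J(\chi v)_e|^2=Jv_e\,J(\chi^2v)_e+|D\chi_e|^2(\tau_e\cdot v_i)(\tau_e\cdot v_j).
\]
Summing over the edges and using \eqref{eq:korn}, we get
\[
\|D(\chi v)\|^2\lesssim|\ip F{D(\chi^2v)}|+|\ip g{\chi^2v}|+S^{d-2}[v]_{p,3S}^2 .
\]
Only edges in $B(p,3S)$ contribute, and $|D(\chi^2v)_e|\le|D(\chi v)_e|+S^{-1}|\chi_jv_j|$.
Young's inequality now gives \eqref{eq:cacc}.

\emph{Step 2: rescaling.}
Suppose that the lemma fails for given $C_*$ and $q$.
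Take counterexamples along a sequence $\delta\to0$, normalized so that
\[
[Du]_{p,qR}=1,\qquad[Du]_{p,R}\le1/C_*,\qquad\|F\|_\infty+R[g]_{p,R}\to0 .
\]
Then $R\to0$ and $h:=r/R\to0$.
Along a subsequence, the regions $U_\delta=(U-p)/R$ converge locally to a set $\Omega$, which is $\R^d$ or an open half-space with $0\in\overline\Omega$.
Write $B_t$ for the open ball of radius $t$ about $0$.
Define
\[
v_\delta(y)=\frac{\hat u(p+Ry)-a_\delta}R,\qquad\tilde v_\delta(y)=\frac{u_i-a_\delta}R\quad\text{if }p+Ry\in V_i,
\]
where $a_\delta$ makes the mean of $v_\delta$ over $U_\delta\cap B_{3/4}$ vanish.

By \eqref{eq:interp} and (U1), $v_\delta$ extends from this set to $B_{3/4}$ with $H^1$ norm at most $C/C_*$.
Along a further subsequence, it converges weakly in $H^1$ and strongly in $L^2$ to some $v$.
By \eqref{eq:interp}, $\tilde v_\delta-v_\delta$ has norm $O(h)$ in $L^2(U_\delta\cap B_{3/4})$.

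\emph{Step 3: the limit equation.}
For $(y,\tau)\in B_{1/2}\times B_1$, put
\[
T_\delta(y,\tau)=\frac{\tilde v_\delta(y+h\tau)-\tilde v_\delta(y)}h
\]
if $y,y+h\tau\in U_\delta$ and $|\tau|\le1-2\delta$, and put $T_\delta=0$ otherwise.
Every nonzero value is $\pm Du_e$ for an edge in $B(p,R)$, so $T_\delta$ is bounded in $L^2$.
Moving the difference quotient onto a test function identifies its limit as $\nabla v(y)\tau$ for $y\in\Omega$ and as $0$ for $y\notin\overline\Omega$.
Hence $T_\delta\rightharpoonup1_\Omega\nabla v\,\tau$ in $L^2$.

Let $\psi\in C_c^\infty(B_{1/2};\R^d)$ and $w_i=R\psi((s_i-p)/R)$.
The equation for $u$ gives
\[
R^{-d}\ip{Ju}{Jw}=R^{-d}\bigl(\ip F{Dw}+\ip gw\bigr)\to0 .
\]
On the other hand, write the term of each edge as an integral over $V_i\times V_j$.
The weights and the vectors $\tau_e$ change by $O(\delta)$, and replacing $Dw_e$ by $\nabla\psi(y)\tau$ costs $O(\delta+h)$.
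The part with $|\tau|>1-2\delta$ has measure $O(\delta)$, so it contributes $O(\sqrt\delta)$ by Cauchy--Schwarz.
Thus
\[
R^{-d}\ip{Ju}{Jw}=\frac12\iint(\tau\cdot T_\delta)(\tau\cdot\nabla\psi\,\tau)\,d\tau\,dy+o(1).
\]
Pass to the limit and integrate over $\tau$.
With $\nabla^s$ the symmetric gradient, we get
\[
\int_\Omega\bigl(\operatorname{div}v\operatorname{div}\psi+2\nabla^sv:\nabla^s\psi\bigr)=0\qquad\text{for all }\psi\in C_c^\infty(B_{1/2};\R^d).
\]

\emph{Step 4: conclusion.}
This is the constant-coefficient Lam\'e system, with zero traction on the flat boundary.
Its weak solutions are smooth up to that boundary and satisfy
\[
\sup_{\Omega\cap B_{1/4}}|\nabla v|\le C(d)\,\|v\|_{H^1(\Omega\cap B_{1/2})};
\]
see \cite[Chapters 4 and 10]{McL}.
Apply \eqref{eq:cacc} with $S=qR$ and $a=a_\delta+Rv(0)$, and pass to the limit.
We obtain
\[
1\le\frac Cq\Bigl(q^{-d}\int_{\Omega\cap B_{4q}}|v-v(0)|^2\Bigr)^{1/2}\le\frac{C'}{C_*},
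\]
where $C'$ depends only on $U$.
This is a contradiction if $C_*>C'$.
\end{proof}

\begin{lem}\label{lem:linear}
For every $\alpha>0$ there are $\delta,r_0>0$ such that, for $\delta$-regular networks with $r\le r_0$,
\[
\sum_{k\ge0}\eta\,\bigl\|D(I-\eta H)^k\Pi D^*\bigr\|_{\infty\to\infty}\le r^{-\alpha}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:spread}, the matrices $M_i=N^{-1}\sum_{e\ni i}\tau_e\tau_e^T$ have eigenvalues in $[c,C_H]$, after enlarging $C_H$.
Let $\Gamma$ be the triangle formed by the rays $c_H+te^{\pm\mathrm i\pi/4}$, $t\ge0$, and the line $\operatorname{Re}\mu=2C_Hr^{-2}$.
It encloses exactly the nonzero eigenvalues of $H$.
For $\mu\in\Gamma$ and every eigenvalue $\nu$ of $H$,
\begin{equation}\label{eq:sector}
|\nu-\mu|\gtrsim\nu+|\mu|,\qquad|(M_i-r^2\mu)^{-1}|\lesssim1 .
\end{equation}

Fix $\mu\in\Gamma$ and let $(H-\mu)u=D^*F$ with $\|F\|_\infty=1$.
We will show that
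\begin{equation}\label{eq:resolvent}
\|Du\|_\infty\le C_\alpha r^{-\alpha/2},
\end{equation}
where $C_\alpha$ denotes constants depending on $U$ and $\alpha$.
Put $L=|\mu|^{-1/2}$, so that $r\lesssim L\lesssim1$.
Fix $p\in\overline U$ and define
\[
Y(R)=[Du]_{p,R}+L^{-1}[u]_{p,R}.
\]

\emph{Step 1: the scale $L$.}
Let $\|v\|_L=\|Dv\|+L^{-1}\|v\|$.
By \eqref{eq:korn}, $\|v\|_L\asymp\|(H+|\mu|)^{1/2}v\|$.
By \eqref{eq:sector} and the spectral theorem, every field $u'$ therefore satisfies
\begin{equation}\label{eq:infsup}
\|u'\|_L\lesssim\sup_{\|v\|_L=1}|\ip{(H-\mu)u'}v| .
\end{equation}
Let $w_i=\exp(-b|s_i-p|/L)$ for a small constant $b>0$.
On an edge $e=(i,j)$ we have $|Dw_e|\lesssim(b/L)\min\{w_i,w_j\}$, and
\[
J(wu)_e\,J\bar v_e-Ju_e\,J(w\bar v)_e=Dw_e\bigl((\tau_e\cdot u_j)J\bar v_e-Ju_e\,(\tau_e\cdot\bar v_j)\bigr).
\]
Also $w_jDu_e=D(wu)_e-Dw_e\,u_i$.
It follows that
\[
|\ip{(H-\mu)(wu)}v-\ip F{D(wv)}|\lesssim b\,\|wu\|_L\|v\|_L .
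\]
Moreover, $|\ip F{D(wv)}|\lesssim\|w\|\,\|v\|_L\lesssim(L/b)^{d/2}\|v\|_L$.
For small $b$, \eqref{eq:infsup} with $u'=wu$ gives $\|wu\|_L\lesssim L^{d/2}$.
Hence $Y(R)$ is bounded whenever $R/L$ lies in a fixed compact subset of $(0,\infty)$, with a bound depending on that subset.

\emph{Step 2: from $L$ down to $r$.}
Apply \eqref{eq:poinc} on $B(p,R/2)$.
The optimal constant vector has norm $O([u]_{p,R}+R[Du]_{p,R})$, so for $r\le qR$ and $R\le R_0$,
\[
[u]_{p,qR}\lesssim[u]_{p,R}+q^{-d/2}R\,[Du]_{p,R}.
\]
Apply Lemma \ref{lem:step} to the real and imaginary parts of $Hu=D^*F+\mu u$.
We may assume $\delta\le\min\{q,R_0\}$.
Adding the two estimates gives, for $r/\delta\le R\le\delta$,
\[
Y(qR)\le C\Bigl(1+(\delta^{-1}+q^{-d/2})\frac RL\Bigr)Y(R)+C\delta^{-1},
\]
where $C\ge1$ does not depend on $q$.

Choose $q$ with $2C\le q^{-\alpha/2}$, and then choose $\delta$ by Lemma \ref{lem:step}.
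There is $c_\alpha>0$ such that
\[
Y(qR)\le q^{-\alpha/2}Y(R)+C_\alpha\qquad\text{for }r/\delta\le R\le c_\alpha L .
\]
Start at $R=c_\alpha L$, where Step 1 applies, and iterate down to a radius in $[r/\delta,r/(q\delta)]$.
This gives $Y(4r)\le C_\alpha r^{-\alpha/2}$.
If $c_\alpha L<r/\delta$, this bound follows directly from Step 1.

\emph{Step 3: a single edge.}
Let $p$ be an endpoint of an edge.
By \eqref{eq:poinc}, there is $a$ with $[u-a]_{p,2r}\lesssim rY(4r)$ and $|a|\lesssim LY(4r)$.
At either endpoint $i$, the equation for $u$ and \eqref{eq:H} give
\[
(M_i-r^2\mu)(u_i-a)=\frac1N\sum_{j:\{i,j\}\in E}\tau_{ij}\tau_{ij}^T(u_j-a)+r^2\mu a+r^2(D^*F)_i .
\]
The right side is $O(rY(4r)+r)$, because $r\lesssim L$.
By \eqref{eq:sector}, so is $u_i-a$.
Subtracting at the two endpoints proves \eqref{eq:resolvent}.

\emph{Step 4: summation.}
By Cauchy's formula,
\[
(I-\eta H)^k\Pi=\frac1{2\pi\mathrm i}\oint_\Gamma(1-\eta\mu)^k(\mu-H)^{-1}\,d\mu .
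\]
On $\Gamma$ we have $\operatorname{Re}\mu\ge|\mu|/\sqrt2$.
For small $\eta_0$, this gives $|1-\eta\mu|^2\le1-\eta|\mu|$, and hence $\sum_k\eta|1-\eta\mu|^k\le2/|\mu|$.
The sum in the lemma is therefore at most
\[
C_\alpha r^{-\alpha/2}\oint_\Gamma\frac{|d\mu|}{|\mu|}\le C_\alpha r^{-\alpha/2}\log(1/r),
\]
which is at most $r^{-\alpha}$ for small $r_0$.
\end{proof}

\subsection{Convergence of the Nonlinear Iteration}

\begin{proof}[Proof of Theorem \ref{thm:basin}]
Use Lemma \ref{lem:linear} with $\alpha=\beta/4$.
Put $u^t=x^t-s$, $g^t=\nabla f(x^t)$ and $\Theta=r^{-\beta/2}\theta$.
Then $\Theta\le r^{\beta/2}$ is small, and $\Theta^2\le\theta$.
Suppose that $\|Du^t\|_\infty\le\Theta$ for all $t\le T$, which is true for $T=0$.
We prove the same bound for $T+1$.

\emph{The length of the trajectory.}
For $t\le T$ we have $\|\eta Dg^t\|_\infty\lesssim\Theta$.
So $\|D(x-s)\|_\infty\lesssim\Theta$ on the whole segment $[x^t,x^{t+1}]$.
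The Hessian is given by
\[
\ip{\nabla^2f(x)v}v=\|Dx\cdot Dv\|^2+\tfrac12\ip{|Dx|^2-m}{|Dv|^2}.
\]
Its average $H_t$ over the segment thus satisfies
\[
\ip{H_tv}v\ge\|Jv\|^2-C\Theta\|Dv\|^2,\qquad\|H_tv\|\lesssim r^{-1}\|Dv\|.
\]

Since $f$ is invariant under rigid motions, $g^t$ is orthogonal to all fields $Wx^t+a$ with $W$ skew-symmetric.
By \eqref{eq:poinc}, this implies $\|(I-\Pi)g^t\|\lesssim\Theta\|g^t\|$.
Then \eqref{eq:korn} gives $\|g^t\|+\|Dg^t\|\lesssim\|Jg^t\|$.
Because $g^{t+1}=(I-\eta H_t)g^t$, for small $\eta_0$ we obtain
\[
\|g^{t+1}\|^2\le\|g^t\|^2-\eta\|Jg^t\|^2+C\eta_0\eta\|Dg^t\|^2\le(1-c\eta)\|g^t\|^2 .
\]

The Hessian has norm $O(r^{-2})$ on the segment, so also $f(x^{t+1})\le f(x^t)-\frac\eta2\|g^t\|^2$.
Hence $\sum_{t\le T}\eta\|g^t\|^2\le2f(x^0)\lesssim\theta^2$.
By Cauchy--Schwarz, the steps with $t\le\min\{T,1/\eta\}$ have total length $O(\theta)$.
Since $\|g^t\|$ is non-increasing, it is $O(\theta)$ once $t\ge1/\eta$, and from then on it decays geometrically.
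Therefore
\begin{equation}\label{eq:length}
\sum_{k=t}^{T}\eta\|g^k\|\lesssim\theta e^{-c\eta t}\qquad(0\le t\le T).
\end{equation}

\emph{The bound on each edge.}
Write $g^t=Hu^t+D^*F^t$, where
\[
F^t=(Ju^t)\,Du^t+\tfrac12(|Du^t|^2-\xi)(\tau+Du^t),\qquad\|F^t\|_\infty\lesssim\Theta^2+\sigma\lesssim\theta .
\]
Since $Hu^0=D^*(\tau Ju^0)$, the displacement $v=u^{T+1}-u^0$ equals
\[
v=-\sum_{k=0}^T\eta(I-\eta H)^kD^*\bigl(\tau Ju^0+F^{T-k}\bigr).
\]
Lemma \ref{lem:linear} gives $\|D\Pi v\|_\infty\lesssim r^{-\beta/4}\theta$.
By \eqref{eq:length}, $\|D(I-\Pi)v\|_\infty\lesssim\|v\|\lesssim\theta$.
Thus $\|Du^{T+1}\|_\infty\le Cr^{-\beta/4}\theta\le\Theta$ for small $r_0$.

This completes the induction.
Letting $T\to\infty$ in \eqref{eq:length} proves the convergence and its rate.
\end{proof}

\section{Convergence of the SDR+GD Method}\label{sec:main}

We can now state the main theorem.

\begin{thm}\label{thm:main}
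Let $U\subset\R^d$, $d\ge2$, be a smooth bounded connected region of volume $1$, and let $\varepsilon\in(0,1)$.
There are $r_0,C_0>0$, depending on $U$ and $\varepsilon$, such that the following holds for $r\le r_0$ and $nr^d\ge C_0\log n$.
With probability at least $1-1/n$, simultaneously for all measurements of noise level $\sigma\le r^\varepsilon$:
\begin{itemize}
\item[(i)] GD started at the true positions converges to a configuration $x^*$ with $\|x^*-s\|\le C\sigma$.
Up to rigid motions, $x^*$ is the only critical point and the only minimizer of $f$ in
\[
\mathcal S=\{x\in(\R^d)^n:\ \||Dx|^2-m\|_\infty\le c\}.
\]
\item[(ii)] If $\sigma\le r^{d/(d+1)+\varepsilon}$, then $x^*$ is the unique global minimizer of $f$ up to rigid motions.
\item[(iii)] Start GD at the warm-start of any output of the restarted SDR.
After one rigid motion, the iterates satisfy $\|x^t-x^*\|\le Ce^{-cr^2t}$ for all $t$.
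\item[(iv)] If $U$ is convex and $\sigma\le r^{2(d+1)/(d+3)+\varepsilon}$, the conclusion of (iii) also holds for any solution of the regularized SDR \eqref{eq:sdr} with the constraints \eqref{eq:int}.
In this case $x^*$ is the global minimizer.
\end{itemize}
The constants $c$ and $C$ depend only on $U$.
\end{thm}

\begin{proof}
Use Theorem \ref{thm:basin} with $\beta=\varepsilon/4$, and choose $C_0$ by Lemma \ref{lem:regular}.
Write $\omega(x)=|Dx|^2-m$.
For $x^0=s$ we have $\theta=\sigma$, so GD converges to a critical point $x^*$ with
\[
\|x^*-s\|\lesssim\sigma,\qquad f(x^*)\lesssim\sigma^2,\qquad\|D(x^*-s)\|_\infty+\|\omega(x^*)\|_\infty\lesssim r^{-\varepsilon/8}\sigma .
\]
In particular $x^*\in\mathcal S$ for small $r_0$.

Let $x$ be any critical point, let $x'$ be arbitrary, and let $Q\in O(d)$.
Then
\[
\zeta:=|Dx'|^2-|Dx|^2=|Dx'-QDx|^2+2Dx\cdot D(Q^Tx'-x).
\]
The last term is orthogonal to $\omega(x)$, because $x$ is critical.
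Hence
\begin{equation}\label{eq:compare}
8\bigl(f(x')-f(x)\bigr)=\|\zeta\|^2+2\ip{\omega(x)}\zeta\ge\|\zeta\|^2-2\|\omega(x)\|_\infty\|Dx'-QDx\|^2 .
\end{equation}

For (i), take $x=x^*$ and $x'\in\mathcal S$.
If the constant defining $\mathcal S$ is small, Lemma \ref{lem:rigid} gives $Q$ with $\|Dx'-QDx^*\|^2\lesssim\|\zeta\|^2$, and \eqref{eq:compare} gives
\[
f(x')-f(x^*)\ge\|\zeta\|^2/16 .
\]
If $x'$ is also critical, exchanging the two configurations in \eqref{eq:compare} gives $f(x^*)-f(x')\ge\|\zeta\|^2/16$.
So $\zeta=0$ for every critical point and every minimizer in $\mathcal S$.
Then $Dx'=QDx^*$, and $x'$ is congruent to $x^*$ because the graph is connected.

For (ii), take $x=x^*$ and any $x'$ with $f(x')\le f(x^*)$.
Then $\mathcal E=\|\zeta\|^2\lesssim\sigma^2$.
By Lemma \ref{lem:rigid} and \eqref{eq:compare},
\[
0\ge\mathcal E\Bigl(1-Cr^{-\varepsilon/8}\sigma-Cr^{-\varepsilon/8}\bigl(\sigma^{d+1}r^{-d}\bigr)^{1/(d-1)}\Bigr)\ge\mathcal E\bigl(1-2Cr^{7\varepsilon/8}\bigr).
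\]
For small $r_0$ this forces $\mathcal E=0$, so $x'$ is congruent to $x^*$.

For (iii) and (iv), Theorem \ref{thm:restart} and \eqref{eq:edgewise}, respectively, give after a rigid motion
\[
\sigma+\|D(x^0-s)\|_\infty\lesssim r^{\varepsilon/2}\log^{C_1}(1/r).
\]
This is at most $r^\beta$ for small $r_0$.
By Theorem \ref{thm:basin}, GD converges at the stated rate to a critical point in $\mathcal S$.
By (i), this point is congruent to $x^*$.
The last claim of (iv) follows from (ii), since $2(d+1)/(d+3)>d/(d+1)$.
\end{proof}

\begin{rem}
The order $\sigma$ of the error in (i) cannot be improved.
The measurements $d_{ij}^2=(1+\sigma)\rho_{ij}^2$ have noise level $\sigma$ and are realized exactly by $\sqrt{1+\sigma}\,s$, which is then congruent to $x^*$.
\end{rem}

\section{Conclusions and Future Work}\label{sec:con}

For anchor-free random unit-disk networks, in the noise ranges of Theorem \ref{thm:main}, we have given the rigorous explanation of SDR+GD requested in \cite{LZY}.
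Local measurements bound long distances from above.
Pushing the sensors apart supplies the missing lower bounds and keeps the high-dimensional solution flat.
From a warm-start that is accurate on every edge, GD behaves like the relaxation of an elastic body and never creates a fold.

The following questions remain open.
\begin{itemize}
\item Sharp noise ranges.

We do not claim that the exponents $2(d+1)/(d+3)$ and $d/(d+1)$ are optimal.
Our analysis of GD also does not reach a noise level independent of $r$.
Independent mean-zero errors may allow more than the arbitrary errors treated here.

\item The role of the warm-start.

Proposition \ref{prop:collapse} shows that the unregularized warm-start can collapse, but we have not determined what GD does from there.
It would also be useful to obtain the guarantee of the restarted SDR from a single semi-definite program.

\item Fixed anchors and corners.

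Anchors held at their exact positions during GD act as point loads, and corners of the region change the boundary estimate in Lemma \ref{lem:step}.
Neither is covered by our convergence theorem.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AJP} E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{AP} E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. \emph{J. Mach. Learn. Res.} 14, 2013.

\bibitem{AV} E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

\bibitem{AL} M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40, 1987.

\bibitem{BLTYW} P. Biswas, T.-C. Liang, K.-C. Toh, Y. Ye and T.-C. Wang. Semidefinite programming approaches for sensor network localization with noisy distance measurements. \emph{IEEE Trans. Autom. Sci. Eng.} 3, 2006.

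\bibitem{BY} P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. \emph{Proc. IPSN}, 2004.

\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.

\bibitem{CH} G. M. Crippen and T. F. Havel. \emph{Distance Geometry and Molecular Conformation}. Research Studies Press, 1988.

\bibitem{Cr} C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799.

\bibitem{CMRB} C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. \emph{Math. Program.}, 2026. arXiv:2507.15662.

\bibitem{FJM1} G. Friesecke, R. D. James and S. M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.} 55, 2002.

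\bibitem{FJM2} G. Friesecke, R. D. James and S. M\"uller. A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. \emph{Arch. Ration. Mech. Anal.} 180, 2006.

\bibitem{JM} A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. \emph{Found. Comput. Math.} 13, 2013.

\bibitem{John} F. John. Uniqueness of non-linear elastic equilibrium for prescribed boundary displacements and sufficiently small strains. \emph{Comm. Pure Appl. Math.} 25, 1972.

\bibitem{KO} A. Karbasi and S. Oh. Robust localization from incomplete local information. \emph{IEEE/ACM Trans. Netw.} 21, 2013.

\bibitem{LaSa} P. Lancaster and K. Salkauskas. Surfaces generated by moving least squares methods. \emph{Math. Comp.} 37, 1981.

\bibitem{LZY} M. Lei, J. Zhang and Y. Ye. Blessing of high-order dimensionality: from non-convex to convex optimization for sensor network localization. arXiv:2308.02278.

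\bibitem{LS} Y. Li and X. Sun. Sensor network localization via Riemannian conjugate gradient and rank reduction: an extended version. arXiv:2403.08442.

\bibitem{McL} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.

\bibitem{SY} A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. \emph{Math. Program.} 109, 2007.

\bibitem{WS} K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. \emph{Int. J. Comput. Vis.} 70, 2006.

\bibitem{YZ} L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.

\end{thebibliography}

\end{document}
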